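\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ell}{\mathcal L}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm d}
\newcommand{\sav}[1]{\left\langle#1\right\rangle_s}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lim}{Lim}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{A short proof of the regularised NTK dynamics\\ via a two-point kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clerico and Guedj derived the equations obeyed by an infinitely wide network whose training objective penalises the distance from the initial weights. We give a short, self-contained proof of their theorem. The idea is to evaluate the two Jacobians that make up the neural tangent kernel (NTK) at two unrelated parameter vectors. The usual computation of the NTK at initialisation carries over to this two-point kernel at the price of two elementary inequalities. A single induction then identifies the limiting kernel, shows that it is constant, and linearises the network. The probability theory needed reduces to the inequalities of Markov and Chebyshev.
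\end{abstract}

\section{Introduction}\label{sec:intro}
The description of wide neural networks by kernel dynamics goes back to \citet{jacot18}, and rests on two results. The first, a law of large numbers applied layer by layer, says that the neural tangent kernel (NTK) has a deterministic limit at initialisation. The second, which takes more work, says that training does not change this limit. The network is then in the \textit{lazy} regime of \citet{chizat19}, where it behaves like its linearisation.

Objectives that penalise the distance from the initial weights arise in PAC-Bayesian training \citep{dziugaite17}, and were studied for linearised networks by \citet{hu20}. For the network itself, and for a general penalty of this type, the infinite-width dynamics are given by \citet[Theorem~2]{clerico23}. Their proof takes the limit at initialisation as known. One induction, which uses the spectral norm of Gaussian matrices, bounds the displacement of the hidden layers. Another runs over a class of driven differential equations. It shows that the NTK is constant and, through separate bounds on the lengths of the paths travelled by weights and neurons, that the penalty term can be linearised.

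A second route is to show that the Jacobian barely changes on a ball around the initial weights \citep{lee19,liu20}. It is followed, for the quadratic penalty, by \citet{calvo25} and \citet{plenk26}, and it gives rates of convergence for layers of equal width. Its core is the Hessian bound of \citet{liu20}, which requires estimates on the forward pass, on the backward pass, and on the largest coordinate of the backpropagated vectors. The work closest to ours is \citet{liu22}. For twice differentiable injective activations, they argue by induction on the layers that the neurons have flat level sets with orthogonal normals, and then bound the Hessian of the next layer in rotated coordinates. In all these approaches the linearisation is one argument, and the identification of the limiting kernel is another.

This note shows that one argument suffices. Writing $J(x;W)$ for the Jacobian of the output with respect to the weights, we prove that
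\begin{equation}\label{eq:idea}
J(x;W)\,J(x';W')^\top\longrightarrow\bar\Theta(x,x')\,\Id
\end{equation}
uniformly over all \emph{pairs} $W,W'$ in a ball around the initial weights, where $\bar\Theta$ is the limiting NTK. Since the limit does not depend on $W$ and $W'$, expanding a square shows that the Jacobian is constant on the ball. Moreover, \eqref{eq:idea} at one layer bounds the displacement of that layer, which is just what is needed to carry the computation at initialisation to the next one. Hessians, the backward pass, random matrix theory and the induction over dynamics all drop out, and no earlier result on wide networks is invoked.

Several ingredients are borrowed. Our induction is modelled on the proof of Theorem~1 of \citet{jacot18}. The orthogonality of the neurons' gradients, expressed by the identity matrix in \eqref{eq:idea}, was singled out as a cause of linearity by \citet{liu22}. One-layer perturbation bounds like \eqref{eq:perturb} below are standard, and appear in \citet{clerico23}. That lazy training leaves averages over neurons unchanged also underlies \citet{yang21}. What we add is the choice of \eqref{eq:idea} as the induction hypothesis, which we have not seen used before.

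\paragraph{Outline.} Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:reg} states the theorem, first for the quadratic penalty and then in general, and deduces it from \eqref{eq:idea}, which is proved in Appendix~\ref{app:proof}. Section~\ref{sec:gen} and Appendix~\ref{app:proof} together are the whole proof. Section~\ref{sec:ls} treats an example and Section~\ref{sec:conc} concludes. Appendix~\ref{app:joint} is a complement on widths that diverge together.

\section{Setting and notation}\label{sec:setting}
We work in the setting of \citet{clerico23}. A network of depth $L$ maps $x\in\R^{n_0}$ to $F(x;W)=U^L(x;W)\in\R^{n_L}$, where
\[
U^1(x;W)=\frac{W^1x}{\sqrt{n_0}}\,,\qquad U^{l+1}(x;W)=\frac{W^{l+1}\phi(U^l(x;W))}{\sqrt{n_l}}\,,\qquad W^l\in\R^{n_l\times n_{l-1}}\,.
\]
The activation $\phi$ acts on each coordinate. As in Proposition~1 of that paper, it is $\gamma$-Lipschitz and its derivative $\dot\phi$ is $\beta$-Lipschitz, for some $\gamma,\beta>0$. We regard $W=(W^1,\dots,W^L)$ as one long vector. The symbol $\|\cdot\|$ stands for the Euclidean norm of vectors and the operator norm of matrices. The entries of the initial value $W(0)$ are independent standard normals, and we set
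\[
B_R=\{W:\|W-W(0)\|\le R\}\,.
\]

\paragraph{Training.} Fix a finite dataset $s$ of pairs $z=(x,y)$, and let $\sav{\cdot}$ be the average over $Z=(X,Y)$ in $s$. The loss $\hat\ell(F,y)\ge0$ is differentiable and locally Lipschitz in $F$. The function $\rho:[0,\infty)\to[0,\infty)$ is differentiable and strictly increasing, with $\rho(0)=0$. For $\lambda\ge0$, define
\[
\Ell_s(W)=\sav{\hat\ell(F(X;W),Y)}\,,\qquad \Cc_s(W)=\Ell_s(W)+\lambda\rho\big(\tfrac12\|W-W(0)\|^2\big)\,.
\]
Let $W(t)$ be any solution of $\partial_tW=-\nabla\Cc_s(W)$. An argument $t$ in place of $W$ means evaluation at $W(t)$, and $\Delta$ denotes the increment since time $0$. We put
\[
D(t)=\tfrac12\|\Delta W(t)\|^2\,,\qquad V(z;t)=\nabla_F\hat\ell(F(x;t),y)\,.
\]

\paragraph{The infinite-width limit.} The hidden widths diverge one after the other, starting from the first. Accordingly, let
\[
\Lim=\limsup_{n_{L-1}\to\infty}\cdots\limsup_{n_1\to\infty}\,.
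\]
For a random quantity $\xi$ we write $\xi=o(1)$ if $\Lim\Pp(\|\xi\|>\eta)=0$ for all $\eta>0$, and $\xi=O(1)$ if $\Lim\Pp(\|\xi\|>c)\to0$ as $c\to\infty$. Since $\Lim$ is monotone and subadditive, the usual rules, such as $O(1)\,o(1)=o(1)$, apply. A bound is \emph{uniform} if it holds for the supremum of the norm.

\paragraph{Kernels.} For a kernel $\Sigma$, let $\Sigma[x,x']$ be its $2\times2$ Gram matrix at $x,x'$. The limiting kernels are defined by $\bar\Theta^1(x,x')=\Sigma^1(x,x')=x\cdot x'/n_0$ and
\begin{equation}\label{eq:rec}
\Sigma^{l+1}(x,x')=\E[\phi(\zeta)\phi(\zeta')]\,,\qquad
\dot\Sigma^{l+1}(x,x')=\E[\dot\phi(\zeta)\dot\phi(\zeta')]\,,\qquad
\bar\Theta^{l+1}=\Sigma^{l+1}+\dot\Sigma^{l+1}\bar\Theta^l\,,
\end{equation}
where $(\zeta,\zeta')\sim\N(0,\Sigma^l[x,x'])$. The finite-width counterpart of $\Sigma^l$ is given by
\[
S^1=\Sigma^1\,,\qquad S^{l+1}(x,x')=\frac1{n_l}\,\phi(U^l(x;0))\cdot\phi(U^l(x';0))\,.
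\]
The rows of $W^l(0)$ are independent Gaussian vectors. Hence, given $W^1(0),\dots,W^{l-1}(0)$,
\begin{equation}\label{eq:gauss}
\text{the pairs }\big(U^l_j(x;0),U^l_j(x';0)\big),\ 1\le j\le n_l,\text{ are i.i.d.\ with law }\N(0,S^l[x,x'])\,.
\end{equation}
Finally, let $J^l(x;W)$ be the Jacobian of $U^l(x;W)$ with respect to $W$. The \emph{two-point kernel} is the $n_l\times n_l$ matrix
\[
K^l(x,W;x',W')=J^l(x;W)\,J^l(x';W')^\top\,.
\]
For $W=W'$ it is the finite-width NTK. We abbreviate $J=J^L$ and $\bar\Theta=\bar\Theta^L$.

\section{The regularised dynamics}\label{sec:reg}
We explain what has to be shown on the quadratic penalty, and then prove the general statement.

\subsection{Quadratic penalty}
When $\rho$ is the identity, the chain rule gives, at any width,
\[
\partial_tF(x;t)=-\sav{J(x;t)J(X;t)^\top V(Z;t)}-\lambda J(x;t)\Delta W(t)\,.
\]
To close this equation we must replace $J(x;t)J(X;t)^\top$ by $\bar\Theta(x,X)\Id$, and $J(x;t)\Delta W(t)$ by $\Delta F(x;t)$. The first replacement uses \eqref{eq:idea} with equal weights, and the second uses it with equal inputs. The outcome is the following special case of Theorem~\ref{thm:gen}.

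\begin{theorem}[\citealp{clerico23}]\label{thm:simple}
Let $\rho$ be the identity and $\lambda>0$. For every input $x$, uniformly in $t\ge0$,
\[
\partial_tF(x;t)=-\sav{\bar\Theta(x,X)V(Z;t)}-\lambda\Delta F(x;t)+o(1)\,.
\]
\end{theorem}

\subsection{General penalty}\label{sec:gen}
For a general $\rho$, the output is coupled with $D$.

\begin{theorem}[\citealp{clerico23}]\label{thm:gen}
For every input $x$ and every $T<\infty$, uniformly in $t\in[0,T]$,
\begin{align*}
\partial_tF(x;t)&=-\sav{\bar\Theta(x,X)V(Z;t)}-\lambda\rho'(D(t))\,\Delta F(x;t)+o(1)\,,\\
\partial_tD(t)&=-\sav{\Delta F(X;t)\cdot V(Z;t)}-2\lambda\rho'(D(t))\,D(t)+o(1)\,.
\end{align*}
If $\lambda>0$ and $\rho$ is unbounded, both equations hold uniformly in $t\ge0$.
\end{theorem}

\begin{proof}
We use the following precise form of \eqref{eq:idea}. It makes no reference to training, and is proved in Appendix~\ref{app:proof}.

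\begin{prop}\label{prop:main}
For every depth $L$, output dimension $n_L$, radius $R>0$ and inputs $x,x'$,
\[
S^L(x,x')=\Sigma^L(x,x')+o(1)\,,\qquad
\sup_{W,W'\in B_R}\big\|K^L(x,W;x',W')-\bar\Theta^L(x,x')\Id\big\|=o(1)\,.
\]
\end{prop}

Let $\A$ be the finite set made of $x$ and the training inputs. By \eqref{eq:gauss} and the first claim of the proposition, the initial outputs on $\A$ are $O(1)$. Hence so is $\Cc_s(W(0))=\Ell_s(W(0))$.

\emph{The weights stay in a ball.} Along the flow, $\partial_t\Cc_s=-\|\partial_tW\|^2$. For a unit vector $v$, the derivative of $v\cdot\Delta W(t)+\Cc_s(W(t))$ is thus at most $\|\partial_tW\|-\|\partial_tW\|^2\le1$. As $\Cc_s\ge0$, we get
\[
\|\Delta W(t)\|\le\Ell_s(W(0))+t\,.
\]
If $\lambda>0$ and $\rho$ is unbounded, we also have $D(t)\le\rho^{-1}(\Ell_s(W(0))/\lambda)$ for all $t$. In both cases $\Delta W=O(1)$ uniformly over the times considered. It is therefore enough to fix an arbitrary $R$, and to bound the errors on the event that the trajectory stays in $B_R$ at these times.

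\emph{The network is almost linear on the ball.} Let $\varepsilon=o(1)$ be the largest of the suprema in Proposition~\ref{prop:main} over pairs of inputs in $\A$. Take $\bar x\in\A$ and $W,W'\in B_R$, and write $J=J(\bar x;W)$ and $J'=J(\bar x;W')$. Then
\[
\|J\|^2=\|JJ^\top\|\le\bar\Theta(\bar x,\bar x)+\varepsilon\,,\qquad
\|J-J'\|^2=\|JJ^\top-JJ'^\top-J'J^\top+J'J'^\top\|\le4\varepsilon\,.
\]
By the first bound, $J$ and hence $F$ are $O(1)$ uniformly on $\A\times B_R$. Since $\hat\ell$ is locally Lipschitz, some $G=O(1)$ bounds both $\sav{\|V\|}$ and $\|\nabla\Ell_s\|$ along the trajectory. Integrating the second bound on the segment from $W(0)$ to $W(t)$ gives
\begin{equation}\label{eq:lin}
\|J(\bar x;t)\Delta W(t)-\Delta F(\bar x;t)\|\le2\sqrt\varepsilon\,\|\Delta W(t)\|\,.
\end{equation}

\emph{The equations.} The flow reads $\partial_tW=-\nabla\Ell_s-\lambda\rho'(D)\Delta W$, with $\nabla\Ell_s=\sav{J(X;t)^\top V(Z;t)}$. Therefore
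\begin{align}
\partial_tF(x;t)&=-\sav{J(x;t)J(X;t)^\top V(Z;t)}-\lambda\rho'(D)\,J(x;t)\Delta W\,,\label{eq:F}\\
\partial_tD(t)&=-\sav{(J(X;t)\Delta W)\cdot V(Z;t)}-2\lambda\rho'(D)\,D\,.\label{eq:D}
\end{align}
By \eqref{eq:lin} and the definition of $\varepsilon$, the right-hand sides of \eqref{eq:F} and \eqref{eq:D} differ from the main terms in the theorem by at most
\[
\varepsilon G+2\sqrt\varepsilon\,\lambda\rho'(D)\|\Delta W\|\qquad\text{and}\qquad2\sqrt\varepsilon\,RG\,,
\]
respectively. It remains to check that $\lambda\rho'(D)\|\Delta W\|\le G$ at each time $t$ with $D(t)>0$. This quantity is a function of $D$ alone, so we may evaluate it at the first time at which $D$ reaches the level $D(t)$. At that time
\[
0\le\partial_tD=\Delta W\cdot\partial_tW\le G\|\Delta W\|-\lambda\rho'(D)\|\Delta W\|^2\,,
\]
which is the required bound.
\end{proof}

The proof allows $\lambda=0$, a bounded $\rho$, and a derivative $\rho'$ that is not locally bounded. Applying Proposition~\ref{prop:main} and the argument for \eqref{eq:lin} to the first $l$ layers also gives the statements of \citet{clerico23} on hidden layers: their NTK is $\bar\Theta^l\,\Id+o(1)$ throughout the training, and $J^l\Delta W=\Delta U^l+o(1)$.

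\paragraph{Convergence of the trajectories.} The theorem says that $h(t)=\big((\Delta F(\bar x;t))_{\bar x\in\A},D(t)\big)$ solves a closed system up to a vanishing error $e(t)$. Suppose in addition that $\nabla_F\hat\ell$ and $\rho'$ are locally Lipschitz, and extend $\rho'$ by $\rho'(0)$ to negative arguments. The error-free system with the same initial outputs then has a unique maximal solution $\bar h$. With limiting probability as close to one as we wish, $h$ and the initial outputs are bounded on $[0,T]$ by a constant $c$, and the vector field has a deterministic Lipschitz constant $\Lambda$ on the ball of radius $c+1$. Gr\"onwall's lemma gives $\|h-\bar h\|\le T\exp(\Lambda T)\sup_{[0,T]}\|e\|$ as long as $\bar h$ stays in that ball, hence on all of $[0,T]$ once this bound is below $1$. Thus $h=\bar h+o(1)$ uniformly on $[0,T]$.

\section{The example of the square loss}\label{sec:ls}
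Take $n_L=1$ and $\hat\ell(F,y)=\frac12(F-y)^2$ in Theorem~\ref{thm:simple}. Let $\widetilde F$ and $\widetilde Y$ collect the outputs and the labels on the $m$ training points, and let $\widetilde\Theta$ be the Gram matrix of $\bar\Theta/m$ on these points. It is positive semi-definite, being a limit of such matrices. With $H=\lambda\Id+\widetilde\Theta$, the theorem reads
\[
\partial_t\Delta\widetilde F=-H\Delta\widetilde F+\widetilde\Theta(\widetilde Y-\widetilde F(0))+e(t)\,,\qquad\sup_{t\ge0}\|e(t)\|=o(1)\,,
\]
and so
\[
\Delta\widetilde F(t)=\big(\Id-\exp(-tH)\big)H^{-1}\widetilde\Theta\big(\widetilde Y-\widetilde F(0)\big)+\int_0^t\exp(-(t-\tau)H)\,e(\tau)\,\dd\tau\,.
\]
The first term is the solution computed by \citet{clerico23}. The second has norm at most $\sup\|e\|/\lambda$, so the approximation is uniform over all times. For equal widths, \citet{calvo25} prove a quantitative result of this kind.

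\section{Conclusion}\label{sec:conc}
In the layer-by-layer limit, the regularised NTK dynamics follow from the computation of the NTK at initialisation, provided that this computation is done with two parameter vectors. Proposition~\ref{prop:main} concerns the ball and not the flow, so it applies to any training method that keeps the weights at a bounded distance from their initial value.

The argument uses the ordering of the widths assumed in the theorem, which makes the kernel of a whole layer close to a multiple of the identity in operator norm. It does not cover several hidden layers of equal width, for which the Hessian bound of \citet{liu20} remains available.

\appendix
\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:main}}\label{app:proof}
\begin{proof}
We use induction on the depth. At depth $1$ we have $S^1=\Sigma^1$ and $K^1=\Sigma^1\Id$ exactly.

Assume the claim at depth $l$. Fix $n_{l+1}$ and put $n=n_l$. The first $l$ layers form a network with output dimension $n$, whose weights are within distance $R$ of their initial value when $W\in B_R$. The induction hypothesis holds for each fixed $n$, so it still holds after the further limit $n\to\infty$. Define
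\[
u=U^l(x;W)\,,\qquad a=\frac{\phi(u)}{\sqrt n}\,,\qquad M=\frac{W^{l+1}\diag(\dot\phi(u))}{\sqrt n}\,.
\]
A prime marks the same objects at $(x',W')$, and a subscript $0$ marks them at the weights $W(0)$. The differential of $U^{l+1}=W^{l+1}a$ is $(\dd W^{l+1})\,a+M\,\dd u$. The two terms involve disjoint sets of weights, so
\begin{equation}\label{eq:Krec}
K^{l+1}=(a\cdot a')\,\Id+M\,K^l\,M'^\top\,,
\end{equation}
with both kernels evaluated at $(x,W;x',W')$.

\emph{At the centre of the ball.} Let $w_1,\dots,w_n$ be the columns of $W^{l+1}(0)$. Then
\[
a_0\cdot a_0'=\frac1n\sum_{j=1}^n\phi(u_{0j})\phi(u'_{0j})\,,\qquad
M_0M_0'^\top=\frac1n\sum_{j=1}^n\dot\phi(u_{0j})\dot\phi(u'_{0j})\,w_jw_j^\top\,.
\]
Condition on the first $l-1$ layers of $W(0)$. By \eqref{eq:gauss}, the triples $(u_{0j},u'_{0j},w_j)$ are i.i.d.\ with law $\N(0,S)\otimes\N(0,\Id)$, where $S=S^l[x,x']$. The means and variances of the summands are continuous functions of $S$: write the Gaussian pair as $S^{1/2}$ times a standard one, and use dominated convergence. By induction $S=\Sigma^l[x,x']+o(1)$, so Chebyshev's inequality gives
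\begin{equation}\label{eq:lln}
a_0\cdot a_0'=\Sigma^{l+1}(x,x')+o(1)\,,\qquad M_0M_0'^\top=\dot\Sigma^{l+1}(x,x')\,\Id+o(1)\,.
\end{equation}
As $a_0\cdot a_0'=S^{l+1}(x,x')$, this proves the first claim. With equal inputs, \eqref{eq:lln} also shows that $a_0$, $a_0'$, $M_0$ and $M_0'$ are $O(1)$.

\emph{On the rest of the ball.} All bounds below are uniform on $B_R$. By induction $\|J^l(x;W)\|^2=\|K^l(x,W;x,W)\|=O(1)$, so $\|u-u_0\|=O(1)$ by the mean value inequality. We have
\[
\sqrt n\,(M-M_0)=\big(W^{l+1}-W^{l+1}(0)\big)\diag(\dot\phi(u))+W^{l+1}(0)\diag\big(\dot\phi(u)-\dot\phi(u_0)\big)\,.
\]
Bounding operator norms by Frobenius norms, we obtain
\begin{equation}\label{eq:perturb}
\|a-a_0\|\le\frac{\gamma\|u-u_0\|}{\sqrt n}\,,\qquad
\|M-M_0\|\le\frac{\gamma R+\beta\|u-u_0\|\max_j\|w_j\|}{\sqrt n}\,.
\end{equation}
Both are $o(1)$, since $\Pp(\max_j\|w_j\|>\eta\sqrt n)\le\E\|w_1\|^4/(\eta^4n)$ by a union bound and Markov's inequality. The same holds for $a'$ and $M'$.

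Inserting \eqref{eq:perturb} and $K^l=\bar\Theta^l(x,x')\Id+o(1)$ in \eqref{eq:Krec}, and then using \eqref{eq:lln} and \eqref{eq:rec}, we find
\[
K^{l+1}=(a_0\cdot a_0')\,\Id+\bar\Theta^l(x,x')\,M_0M_0'^\top+o(1)=\bar\Theta^{l+1}(x,x')\,\Id+o(1)\,,
\]
uniformly in $W,W'\in B_R$.
\end{proof}

\subsection{Widths that diverge together}\label{app:joint}
\citet{clerico23} also describe their limit by the relations $n_{l+1}/n_l\to0$. Our results remain true along any sequence of widths that satisfies these relations for $1\le l\le L-1$, with $n_0$ and $n_L$ fixed. To see this, let $o(1)$ and $O(1)$ refer to such a sequence, and run the induction of Appendix~\ref{app:proof} over the layers. We used that $k=n_{l+1}$ is fixed in only two places, and in both it is enough that $k/n\to0$.

The first is the bound on $\max_j\|w_j\|$. Since $\E\exp(\|w_1\|^2/4)=2^{k/2}$,
\[
\Pp\big(\max_j\|w_j\|>\eta\sqrt n\big)\le n\,2^{k/2}\exp(-\eta^2n/4)\longrightarrow0\,.
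\]

The second is the limit of $M_0M_0'^\top$ in \eqref{eq:lln}. Put $d_j=\dot\phi(u_{0j})\dot\phi(u'_{0j})$. The average of the $d_j$ is $\dot\Sigma^{l+1}(x,x')+o(1)$ by Chebyshev's inequality, as before. So we need to show that the symmetric matrix
\[
Q=\frac1n\sum_{j=1}^nd_j\,(w_jw_j^\top-\Id)
\]
is $o(1)$. Condition on the $d_j$, which are bounded by $\gamma^2$ in absolute value and independent of the $w_j$. A standard normal $g$ satisfies $\E\exp(\theta(g^2-1))\le\exp(2\theta^2)$ for $|\theta|\le1/4$. For a unit vector $v$ and $0<\eta\le\gamma^2$, Chernoff's bound therefore gives
\[
\Pp(|v^\top Qv|>\eta)\le2\exp\big(-n\eta^2/(8\gamma^4)\big)\,.
\]
The unit sphere of $\R^k$ has a $\frac14$-net with at most $9^k$ points, and $\|Q\|$ is at most twice the maximum of $|v^\top Qv|$ over such a net \citep[Lemmas~5.2 and~5.4]{vershynin12}. Hence $\Pp(\|Q\|>2\eta)\le2\cdot9^k\exp(-n\eta^2/(8\gamma^4))\to0$. The rest of the induction and the proof of Theorem~\ref{thm:gen} are unchanged.

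\end{document}
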